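# Sharp growth thresholds for second order sufficient conditions in elliptic control problems with integral constraints on the gradient of the state

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the distributed control of a semilinear Neumann problem on a Lipschitz domain of $\mathbb R^N$, $N\ge2$, with bounds on the control and finitely many integral constraints of growth $m$ in the gradient of the state. The coefficients are bounded and measurable. The linear problem is assumed to have $W^{1,p}$ regularity, where $p>2$ and $2\le m\le p$. We prove that the usual second order conditions imply $L^\infty$-local optimality for all such problems if and only if $m\le\max\{2,1+p/N\}$. For equations affine in the control, the exact range is $m\le\max\{4,2+2p/N\}$. For continuous coefficients, we show that the polynomial growth assumed by Casas, Fernández and Mateos cannot be relaxed. In all the counterexamples the functionals are of class $C^2$ on $L^\infty$.

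**Keywords:** optimal control, second order conditions, state gradient constraints, measurable coefficients, counterexamples.

## 1 Introduction

This paper determines how fast an integral constraint may grow in the gradient of the state before second order conditions stop being sufficient for optimality. Casas, Fernández and Mateos [2] proved sufficiency for any polynomial growth when the coefficients are continuous and the boundary is $C^1$. Their Remark 1 indicates that bounded coefficients and Lipschitz boundaries can be treated under stronger growth restrictions, which are not specified. We find the exact restrictions.

The plan is the following. Section 2 contains weighted estimates for the state equation, and Section 3 applies them to the functionals. The optimality conditions are obtained in Section 4. Section 5 gives the counterexamples.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with Lipschitz boundary $\Gamma$. Let $a\in L^\infty(\Omega;\mathbb R^{N\times N})$ satisfy $a\xi\cdot\xi\ge\mu_1|\xi|^2$ with $\mu_1>0$. Define
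$$\langle Ay,z\rangle=\int_\Omega a\nabla y\cdot\nabla z\,dx\quad(y,z\in H^1(\Omega)),\qquad L=A+I,\qquad S=L^{-1}.$$
Thus an equation $Ay=w$ includes the homogeneous Neumann condition. The control problem is
$$\textbf{(P)}\quad\begin{cases}\text{Minimize } J(u)=\int_\Omega g_0(y_u,u)\,dx,\\ u_a\le u\le u_b\ \text{ a.e. in }\Omega,\\ G_j(u)=0,\quad 1\le j\le n_e,\\ G_j(u)\le0,\quad n_e<j\le n_e+n_i,\end{cases}$$
where
$$Ay_u=f(y_u,u),\qquad G_j(u)=\int_\Omega g_j(\nabla y_u)\,dx.$$
Here $u_a,u_b\in L^\infty(\Omega)$, $f,g_0\in C^2(\mathbb R^2)$, $f_y\le-\mu_1$, and $g_j\in C^2(\mathbb R^N)$ for $j\ge1$. Local solutions are understood in the $L^\infty$ sense, and $\|\cdot\|_q$ is the norm of $L^q(\Omega)$. We use the two hypotheses
$$L:W^{1,p}(\Omega)\to(W^{1,p'}(\Omega))'\ \text{ is an isomorphism},\tag{$R_p$}$$
$$|D^2g_j(\eta)|\le C(1+|\eta|)^{m-2}\qquad(j\ge1).\tag{$H_m$}$$
Property $(R_p)$ always holds for some $p>2$, see Gröger [9]. In the setting of [2] it holds for every finite $p>1$. For $p>2$ put
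$$m_0=\max\{2,\,1+p/N\},$$
and note that $m_0<p$. For $2\le m\le p$ our results are as follows.

| State equation | Sufficiency holds (Theorem 3) | A counterexample exists |
|---|---|---|
| general $f$ | $m\le m_0$ | $m>m_0$ (Theorem 4) |
| $f$ affine in $u$ | $m\le 2m_0$ | $m>2m_0$ (Theorem 6) |

Theorem 5 gives a counterexample with continuous coefficients for every nondecreasing growth bound that is not dominated by a polynomial.

**Remark 1** *The conditions of [2] come from the abstract theory of Casas and Tröltzsch [4]. Later work, such as [3] and [5], reduces the gap between necessary and sufficient conditions, in settings where the second derivatives are continuous forms on $L^2$. That continuity is the issue here. The Hölder and Sobolev inequalities lead to the exponents $1+p/N$ and $2+2p/N$. To our knowledge, the dimension-free range $m\le\min\{p,4\}$ for affine equations and all three counterexamples are new.*

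## 2 State equation

In Sections 2–4 we assume $(R_p)$ for some $p>2$. We first collect known facts.

**Proposition 1**

1. *$(R_q)$ holds for $2\le q\le p$.*
2. *$S:L^\infty(\Omega)\to C^{0,\alpha}(\bar\Omega)$ is bounded for some $\alpha\in(0,1)$ with $1-\alpha<\min\{1,N/p\}=1/(m_0-1)$.*
3. *The semigroup $T_t=e^{-tA}$ is analytic on $L^2$, positive, and contractive on $L^2$ and $L^\infty$. With $K_t(x)=t^{-N/2}e^{-c|x|^2/t}$ for some $c>0$,*
$$|T_tw|+t|AT_tw|\le C\,K_t*|w|\qquad(0<t\le1).$$
*The same holds for $A^*$.*

The first assertion follows by interpolation. For $p\le N$ the second is the De Giorgi–Nash theorem up to the boundary [14, Proposition 3.6]. For $p>N$, we use that invertibility is an open condition along complex interpolation scales (Šneĭberg [16]). So $(R_q)$ holds for some $q>p$, and we take $\alpha=1-N/q$. For the third, see [6, Corollary 6.1] and [1, Theorem 5.4]; the bound for $AT_t$ follows from the complex-time bound by Cauchy's formula.

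As in [2, Theorem 1], truncation gives a unique bounded state $y_u$ for each $u\in L^\infty$. The implicit function theorem shows that $u\mapsto Ly_u$ is of class $C^2$ from $L^\infty$ to $L^\infty$. Hence $u\mapsto y_u$ is of class $C^2$ with values in $W^{1,p}\cap C^{0,\alpha}$. Put $c_u=-f_y(y_u,u)$. The first derivatives $z_i$ in the directions $h_i$ and the second derivative $z_{12}$ solve
$$\begin{aligned}(A+c_u)z_i&=f_uh_i,\\ (A+c_u)z_{12}&=Q_{12}:=f_{yy}z_1z_2+f_{yu}(z_1h_2+z_2h_1)+f_{uu}h_1h_2.\end{aligned}\tag{1}$$

Functions and gradients on $\Omega$ are extended by zero. We introduce local means and Morrey norms:
$$\langle V\rangle_{q,\ell}(x)=\Big(\ell^{-N}\int_{B_\ell(x)}|V|^q\Big)^{1/q},\qquad \|V\|_{q,\sigma}=\sup_{x\in\mathbb R^N,\ 0<\ell\le1}\ell^\sigma\langle V\rangle_{q,\ell}(x).$$
The next lemma localizes $(R_p)$ in a familiar way; compare Shen [15].

**Lemma 1** *Let $y\in H^1\cap L^\infty$ and $Ay=w\in L^\infty$. For $x\in\mathbb R^N$, $0<\ell\le1$ and $c\in\mathbb R$,*
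$$\langle\nabla y\rangle_{p,\ell}(x)\le C\big(\ell^{-1}\|y-c\|_{L^\infty(\Omega\cap B_{2\ell}(x))}+\ell\|w\|_{L^\infty(\Omega\cap B_{2\ell}(x))}\big).$$

*Proof.* We may take $c=0$. Let $M$ be the quantity in parentheses. Caccioppoli's inequality gives $\ell^{-N/2}\|\nabla y\|_{L^2(B_{3\ell/2}(x))}\le CM$. For a cut-off $\chi$ supported in $B_{3\ell/2}(x)$ with $|\nabla\chi|\le C/\ell$, we have
$$\langle L(\chi y),z\rangle=\int_\Omega(\chi w+\chi y-a\nabla y\cdot\nabla\chi)z+\int_\Omega y\,a\nabla\chi\cdot\nabla z.$$
If $2\le s<q\le p$ and $1/s\le1/q+1/N$, then $(R_q)$ and the Sobolev and Hölder inequalities yield
$$\ell^{-N/q}\|\nabla(\chi y)\|_q\le C\big(M+\ell^{-N/s}\|\nabla y\|_{L^s(\operatorname{supp}\chi)}\big).$$
Finitely many steps with nested cut-offs lead from the exponent $2$ to $p$. □

The following estimates are the basis of the positive results. The first is an analogue, for rough coefficients, of the Fefferman–Phong inequality [8].

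**Proposition 2** *Let $2<m\le p$, $0<\beta<1$ and $\beta(m-2)<2$. Let $X_i$, $i=1,2$, and $X$ be the spaces defined by the norms $\|\cdot\|_{m/(m-i),\,\beta(m-i)}$ and $\|\cdot\|_{2,\,\beta m/2}$. Then, for $w\in L^\infty(\Omega)$,*
$$\int_\Omega|V||\nabla Sw|^2\le C\|V\|_{X_2}\|w\|_2^2,\qquad \|\psi\,Sw\|_2\le C\|\psi\|_X\|w\|_2.\tag{2}$$
*For every vector field $F\in X_1$ there is a unique $\psi_F\in X$ such that*
$$\int_\Omega F\cdot\nabla Sw=\int_\Omega\psi_Fw\quad\forall w\in L^\infty(\Omega),\qquad\|\psi_F\|_X\le C\|F\|_{X_1}.\tag{3}$$
*If $\beta(m-1)<1$, then also $\|\psi_F\|_\infty\le C\|F\|_{X_1}$.*

*Proof.* We write
$$Sw=\int_0^\infty e^{-t}T_tw\,dt=\int_0^1e^{-t}T_t\hat w\,dt,\qquad\hat w=\sum_{n\ge0}e^{-n}T_nw.$$
The integrals converge in $H^1$. Moreover $\|\hat w\|_2\le C\|w\|_2$ and $|\hat w|\le|w|+C\|w\|_1$. Put $\ell=\sqrt t$. After decreasing the constant $c$ in $K_t$, Proposition 1 and Lemma 1 give
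$$\|T_t\hat w\|_{L^\infty(B_\ell(x))}+\ell\,\langle\nabla T_t\hat w\rangle_{m,\ell}(x)\le C(K_t*|\hat w|)(x).\tag{4}$$

Apply Hölder's inequality on $B_\ell(x)$, use (4), and integrate over $x\in\mathbb R^N$. Since $\|K_t\|_{L^1(\mathbb R^N)}$ is constant, we get
$$\big\||V|^{1/2}\nabla T_t\hat w\big\|_2\le Ct^{-\frac12-\frac{\beta(m-2)}4}\|V\|_{X_2}^{1/2}\|w\|_2,$$
$$\|\psi T_t\hat w\|_2\le Ct^{-\frac{\beta m}4}\|\psi\|_X\|w\|_2.$$
Both powers are integrable on $(0,1)$, because $\beta(m-2)<2$ and $\beta m<2+2\beta<4$. This proves (2).

Now let $\|F\|_{X_1}=1$ and $F_\ell=\langle F\rangle_{m',\ell}$, so that $F_\ell\le\ell^{-\beta(m-1)}$. The same argument gives
$$\int_\Omega|F||\nabla T_t\hat w|\le Ct^{-1/2}\int_\Omega(K_t*F_\ell)|\hat w|.$$
Consequently
$$\Big|\int_\Omega F\cdot\nabla Sw\Big|\le C\int_\Omega(P+\|P\|_1)|w|,\qquad P=\int_0^1t^{-1/2}K_t*F_{\sqrt t}\,dt.\tag{5}$$
If $\beta(m-1)<1$, then $P\le C$.

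In general, $F_\ell^2\le\ell^{-\beta(m-2)}F_\ell^{m'}$, and $F_\ell^{m'}$ is the convolution of $|F|^{m'}$ with a kernel of fixed mass. Morrey norms are translation invariant, so $\|F_\ell^{m'}\|_{1,\beta m}\le C$. It follows that $\|F_\ell\|_X\le C\ell^{-\beta(m-2)/2}$, and
$$\|P\|_X\le C\int_0^1t^{-\frac12-\frac{\beta(m-2)}4}dt<\infty.$$
By (5), the functional in (3) has a density $\psi_F\in L^2$ with $|\psi_F|\le C(P+\|P\|_1)$. □

## 3 Derivatives of the cost and constraint functionals

**Theorem 1** *Assume $(R_p)$ and $(H_m)$ with $p>2$ and $2\le m\le p$. Then $J$ and the $G_j$ are of class $C^2$ on $L^\infty(\Omega)$. Suppose in addition that*
$$\text{(a)}\quad m\le m_0,\qquad\text{or}\qquad\text{(b)}\quad f_{uu}\equiv0\ \text{ and }\ m\le2m_0.$$
*Then they have the following property.*

**(E)** *The first and second derivatives at each $u$ extend to bounded forms on $L^2(\Omega)$, and these forms depend continuously, in norm, on $u\in L^\infty(\Omega)$.*

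*Proof.* The functional $y\mapsto\int g_j(\nabla y)$ is of class $C^2$ on $W^{1,p}$, so the first assertion follows from the chain rule. For $J$, property (E) follows from (1), because its adjoint state $(A^*+c_u)^{-1}\partial_yg_0(y_u,u)$ depends continuously on $u$ in $L^\infty$.

For $G_j$, choose $1-\alpha<\beta<1/(m_0-1)$. Then $\beta(m-2)<2$, and in case (a) also $\beta(m-1)<1$. If $m=2$, we increase $m$ slightly, keeping these inequalities.

We claim that $u\mapsto D^ig_j(\nabla y_u)$ is continuous into $X_i$ for $i=1,2$. It is continuous into $L^{m/(m-i)}$, which controls the radii $\ell\ge\ell_0$ for any fixed $\ell_0>0$. Lemma 1 and the Hölder continuity of $y_u$ give $\langle\nabla y_u\rangle_{m,\ell}\le C\ell^{\alpha-1}$, locally uniformly in $u$. The radii $\ell<\ell_0$ therefore contribute at most $C\ell_0^{(\beta-1+\alpha)(m-i)}$ to the norm. This proves the claim.

Let $Z=L^\infty$ in case (a) and $Z=X$ in case (b). By Proposition 2, the function $\psi_u=\psi_{Dg_j(\nabla y_u)}$ depends continuously on $u$ in $Z$. The comparison principle gives
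$$|(A^*+c_u)^{-1}w|\le\int_0^\infty e^{-\mu_1t}T_t^*|w|\,dt\le C\int_0^1K_t*|w|\,dt+C\|w\|_1.$$
Hence $(A^*+c_u)^{-1}$ is bounded on $Z$, uniformly in $u$. By the resolvent identity it is continuous in $u$. Thus
$$\varphi_u=\psi_u+(A^*+c_u)^{-1}\big((1-c_u)\psi_u\big)$$
depends continuously on $u$ in $Z\subset L^2$.

If $(A+c_u)z=w\in L^\infty$, then $Lz=w+(1-c_u)z$, and (3) gives $\int Dg_j(\nabla y_u)\cdot\nabla z=\int\varphi_uw$. From (1) we obtain
$$G_j'(u)h=\int_\Omega\varphi_uf_uh,$$
$$G_j''(u)h_1h_2=\int_\Omega D^2g_j(\nabla y_u)\nabla z_1\cdot\nabla z_2+\int_\Omega\varphi_uQ_{12}.$$
Here $z_i=SB_uh_i$, where $B_uh=L(A+c_u)^{-1}(f_uh)$. The operator $B_u$ is bounded on $L^2$ and depends continuously on $u$.

The first inequality in (2) handles the term with $D^2g_j$. In case (a), the last integral is handled by $\varphi_u\in L^\infty$. In case (b), every term of $Q_{12}$ contains a factor $z_i$, and we use the second inequality in (2). In each term all factors depend continuously on $u$ in the norms used, so (E) follows. □

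## 4 Optimality conditions below the thresholds

Let $\bar u$ be feasible, $I_0=\{j:G_j(\bar u)=0\}$, and $\mathcal L=J+\sum_j\bar\lambda_jG_j$. The regularity assumption of [2] asks for $\varepsilon>0$ and functions $h_j\in L^\infty$, vanishing outside $\{u_a+\varepsilon\le\bar u\le u_b-\varepsilon\}$, such that
$$G_i'(\bar u)h_j=\delta_{ij}\qquad(i,j\in I_0).\tag{6}$$
The first order conditions are
$$\begin{gathered}\bar\lambda_j\ge0,\quad\bar\lambda_jG_j(\bar u)=0\qquad(j>n_e),\\ \mathcal L'(\bar u)(u-\bar u)\ge0\qquad(u_a\le u\le u_b).\end{gathered}\tag{7}$$
Write $\mathcal L'(\bar u)h=\int_\Omega d\,h$. For $\tau\ge0$, the cone $C^\tau_{\bar u}$ consists of the $h\in L^\infty$ such that:

- $h=0$ where $|d|>\tau$;
- $h\ge0$ where $\bar u=u_a$, and $h\le0$ where $\bar u=u_b$;
- $G_j'(\bar u)h\le0$ for $j\in I_0$, with equality if $j\le n_e$ or $\bar\lambda_j>0$.

The second order sufficient condition requires $\delta,\tau>0$ such that
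$$\mathcal L''(\bar u)h^2\ge\delta\|h\|_2^2\qquad\forall h\in C^\tau_{\bar u}.\tag{8}$$

Property (E) implies the assumptions (A1)–(A3) of [2]. The following is therefore a special case of [2, Theorems 4–6]; see Casas and Tröltzsch [4].

**Theorem 2** *Let $J$ and the $G_j$ be of class $C^2$ and satisfy (E). Let $\bar u$ be feasible and satisfy (6).*

1. *If $\bar u$ is a local solution, then (7) holds for some $\bar\lambda$, and $\mathcal L''(\bar u)h^2\ge0$ on $C^0_{\bar u}$.*
2. *If (7) and (8) hold, there are $c,\varepsilon>0$ such that $J(u)\ge J(\bar u)+c\|u-\bar u\|_2^2$ for all feasible $u$ with $\|u-\bar u\|_\infty<\varepsilon$.*

Combining this with Theorem 1, we obtain the positive result.

**Theorem 3** *Assume $(R_p)$ and $(H_m)$ with $p>2$ and $2\le m\le p$. Suppose that $m\le m_0$, or that $f$ is affine in $u$ and $m\le2m_0$. Then both conclusions of Theorem 2 hold at every feasible control satisfying (6).*

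**Remark 2** *The Laplacian on a Lipschitz domain satisfies $(R_3)$, see [7]. For this operator and $f$ affine in $u$, cubic growth is therefore admissible in every dimension.*

## 5 Counterexamples above the thresholds

From now on $\Omega$ is the unit ball $B$, $r=|x|$ and $\theta=x/r$. Each example has a single constraint $G$ with a positive multiplier, and its competitors satisfy $G=0$. The constraint may thus be read either as an equality or as an inequality.

### 5.1 Radial operators

We use operators of the type considered by Meyers [13] and by Jin, Maz'ya and Van Schaftingen [10]. Given a smooth positive function $v$ on $(0,1]$ with $v(1)=1$, set
$$b=-\frac{rv'}v,\qquad\kappa=\frac{(1-b)(N-1-b)-rb'}{N-1},\qquad a=\theta\otimes\theta+\kappa(r)(I-\theta\otimes\theta).\tag{9}$$
The differential expression of $A$ is
$$\mathcal A=-\partial_r^2-\frac{N-1}r\partial_r-\frac\kappa{r^2}\Delta_{\mathbb S^{N-1}},$$
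and $\mathcal A(v\,\xi\cdot x)=0$ for $\xi\in\mathbb R^N$.

We call $v$ *admissible* if $0\le b\le b_0<1$, if $\kappa>0$ and $\kappa$, $1/\kappa$, $r\kappa'$ are bounded, and if for some $\gamma\in(0,1]$
$$\gamma(\gamma+N-2)<2N\inf\kappa,\qquad r^{\gamma-1}=o(v(r))\quad(r\to0).$$
For example, $v=r^{-\beta}$ with $0<\beta<1$ is admissible, with $\gamma$ slightly larger than $1-\beta$.

**Lemma 2** *Let $v$ be admissible, and let $y\in H^1(B)\cap L^\infty(B)$ solve $\mathcal Ay=w\in L^\infty(B)$ weakly. Put $M=\|y\|_\infty+\|w\|_\infty$. There is $\xi\in\mathbb R^N$ with $|\xi|\le CM$ and*
$$|\nabla y-\nabla(v\,\xi\cdot x)|\le CMr^{\gamma-1}\qquad(0<r\le1/2).\tag{10}$$
*In particular, $|\nabla Sw|\le Cv\|w\|_\infty$ in $B$.*

*Proof.* Normalize $M=1$. The function $y$ is continuous in $B$. Split it as $y_0+y_1+y_2$, into spherical harmonics of degree $0$, degree $1$ and degree at least $2$. Integrating the equation of the bounded function $y_0$ gives $y_0=y(0)+O(r^2)$.

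Write $y_1=v(r)\,\xi(r)\cdot x$, and let $W(r)\cdot\theta$ be the degree one part of $w$. Then
$$(r^{N+1}v^2\xi')'=-r^NvW.\tag{11}$$
The limit of $r^{N+1}v^2\xi'$ at $0$ vanishes, since otherwise $y_1$ would grow at least like $r^{1-N}/v$. As $r^Nv$ increases, $|\xi'|\le C/v$. As $v$ is nonincreasing, $y_1=v\,\xi(0)\cdot x+O(r^2)$, with $|\xi(0)|\le C$.

Let $H(r)=\|y_2(r\,\cdot)\|_{L^2(\mathbb S^{N-1})}$, so that $H(0)=0$. The spherical eigenvalues involved are at least $2N$. Where $H>0$, the equation and the Cauchy–Schwarz inequality give
$$r^{1-N}(r^{N-1}H')'\ge2N\kappa r^{-2}H-C.$$
Take $C_1$ large and put $\tilde H=H-C_1r^\gamma$, which is negative near $r=1$. On any component of $\{\tilde H>0\}$ we have $(r^{N-1}\tilde H')'\ge0$, while $\tilde H$ vanishes at both ends. This is impossible, so $H\le C_1r^\gamma$.

Thus the quadratic means of $y-y(0)-v\,\xi(0)\cdot x$ on spheres are $O(r^\gamma)$. Interior gradient estimates on annuli give (10), because the rescaled coefficients are uniformly Lipschitz. The last assertion follows from (10) and classical regularity near $\Gamma$. □

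The exponent in the next lemma is the one known for Riesz transforms on cones [11]. We include a proof for the Neumann problem.

**Lemma 3** *If $v=r^{-\beta}$, $0<\beta<1$, then $(R_p)$ holds for $2<p<N/\beta$.*

*Proof.* Let $2<q\le p$ and $F\in L^q$, and let $y\in H^1$ satisfy $\langle Ay,z\rangle=\int F\cdot\nabla z$. It suffices to prove $\nabla y\in L^q$. Indeed, every functional on $W^{1,q'}$ that annihilates constants has this form, and the zero order term of $L$ is then handled by finitely many Sobolev embeddings. Only the origin needs attention.

Put $E(r)=\langle\nabla y\rangle_{2,r}(0)$ and $E_F(r)=\langle F\rangle_{2,r}(0)$. Let $\tilde y$ solve $\mathcal A\tilde y=0$ in $B_r$ with the boundary values of $y$. Then
$$\|\nabla(y-\tilde y)\|_{L^2(B_r)}\le C\|F\|_{L^2(B_r)}.$$
Local boundedness, Poincaré's inequality, Lemma 2 and scaling give $|\nabla\tilde y(x)|\le C(|x|/r)^{-\beta}E(r)$ on $B_{r/4}$. Hence
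$$E(\vartheta r)\le C\vartheta^{-\beta}E(r)+C\vartheta^{-N/2}E_F(r)\qquad(0<\vartheta\le1/4).$$
Fix $\vartheta$ with $C\vartheta^{N/q-\beta}\le1/2$, and let $r_k=\vartheta^k$. Iterating,
$$\sum_kr_k^NE(r_k)^q\le CE(1)^q+C\sum_kr_k^NE_F(r_k)^q.$$
The last sum is finite by the maximal theorem in $L^{q/2}$, since on $r_{k+1}<|x|<r_k$ the maximal function of $|F|^2$ is at least $cE_F(r_k)^2$. Finally, interior $L^q$ estimates give
$$\int_{r_{k+2}<|x|<r_{k+1}}|\nabla y|^q\le Cr_k^NE(r_k)^q+C\int_{r_{k+3}<|x|<r_k}|F|^q,$$
and we sum over $k$. □

### 5.2 Equations nonlinear in the control

Let $v$ be admissible. Let $g\in C^2(\mathbb R^N)$ be convex, with $Dg(\eta)\cdot\eta>0$ for $\eta\ne0$, and suppose that
$$\int_Bv^2\sup_{|\eta|\le Rv}|D^2g(\eta)|\,dx<\infty\qquad\forall R>0.\tag{12}$$
By Lemma 2 and dominated convergence, $\Phi(w)=\int_Bg(\nabla Sw)$ is of class $C^2$ on $L^\infty$. Since $S:L^2\to H^1$ is compact, both $\Phi$ and each linear form $\Phi'(w)$ are sequentially weak* continuous. Hence there is $\varphi_w\in L^1$ such that
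$$\Phi'(w)h=\int_BDg(\nabla Sw)\cdot\nabla Sh=\int_B\varphi_wh.\tag{13}$$

Fix a ball $\omega$ with $\bar\omega\subset B\cap\{x_1>1/2\}$. Away from the origin the coefficients are smooth and $(\mathcal A+1)\varphi_w=-\operatorname{div}Dg(\nabla Sw)$. Interior regularity therefore bounds $\varphi_w$ on $\omega$, uniformly for $\|w\|_\infty\le4$. Choose $\bar\lambda>0$ such that $\bar\lambda|\varphi_w|\le1/2$ on $\omega$ for these $w$.

Let $\bar u$ minimize $\frac12\int_\omega(u-3)^2+\bar\lambda\Phi(u)$ among the functions with values in $[2,4]$ on $\omega$ that vanish elsewhere. Put $\bar y=S\bar u$ and $\bar\varphi=\varphi_{\bar u}$. The projection formula gives
$$\bar u=3-\bar\lambda\bar\varphi\in[5/2,7/2]\ \text{ on }\omega,\qquad\bar u=0\ \text{ on }B\setminus\omega.\tag{14}$$

Choose smooth functions $f_0,g_0$ of $u$ alone such that
$$f_0(u)=u^3,\quad g_0(u)=\tfrac12u^2\quad\text{on }[-1,1],$$
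$$f_0(u)=u,\quad g_0(u)=\tfrac12(u-3)^2\quad\text{on }[2,4].$$
We consider (P) with
$$f=f_0(u)-y,\qquad u_a=-1,\quad u_b=4,\qquad g_1=g-\Phi(\bar u)/|B|.$$
Then $G(u)=\Phi(f_0(u))-\Phi(\bar u)$ and $f_0(\bar u)=\bar u$. Both $J$ and $G$ are of class $C^2$.

**Proposition 3** *The control $\bar u$ is feasible, stays away from the bounds, and satisfies (6), (7) and*
$$\mathcal L''(\bar u)h^2\ge\|h\|_2^2\qquad\forall h\in L^\infty(B).\tag{15}$$
*The vector $\xi$ associated with $\bar y$ in Lemma 2 is not zero. If $\bar\varphi\notin L^\infty(B_{1/2})$, then $\bar u$ is not a local solution.*

*Proof.* We have $G(\bar u)=0$ and $G'(\bar u)h=\int_\omega\bar\varphi h$, so (14) gives $\mathcal L'(\bar u)=0$. Since $\bar y$ is not constant,
$$G'(\bar u)\bar u=\int_BDg(\nabla\bar y)\cdot\nabla\bar y>0.$$
A multiple $h_0$ of $\bar u$ thus satisfies $G'(\bar u)h_0=1$, which is (6). Inequality (15) follows from $g_0''(\bar u)=1$, $f_0''(\bar u)=0$ and the convexity of $\Phi$.

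Let $U(r)\cdot\theta$ be the degree one part of $\bar u$. Then $U_1\ge0$ and $U_1\not\equiv0$. With the increasing weight $\mu=r^{N+1}v^2$, equation (11) gives
$$\mu(r)\xi_1'(r)=\int_0^r(\mu\xi_1-s^NvU_1)\,ds.$$
After integration this is a Volterra equation with a bounded nonnegative kernel. If $\xi_1(0)\le0$, it yields $\xi_1\le0$ and $\xi_1'(1)<0$. Then $(rv\xi_1)'(1)<0$, contrary to the Neumann condition. Hence $\xi(0)\ne0$.

For the last assertion we use diffuse perturbations, as in proofs of Pontryagin's principle [12]. Fix $\varepsilon\in(0,1)$. Since $\bar\varphi$ is unbounded, there are $s\in\{-\varepsilon,\varepsilon\}$ and a set $E\subset B_{1/2}$ of positive measure such that
$$D:=-s^3\int_E\bar\varphi\ \ge\ 2\varepsilon^2|E|/\bar\lambda.$$
For $\vartheta\in(0,1)$ take $E_n\subset E$ with $1_{E_n}\to\vartheta1_E$ weakly*, and set $u_{n,t}=\bar u+th_0+s1_{E_n}$. For small $t$,
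$$\lim_nG(u_{n,t})=\Phi(\bar u+th_0+\vartheta s^31_E)-\Phi(\bar u)=t-\vartheta D+O(t^2+\vartheta^2),$$
$$J(u_{n,t})-J(\bar u)=-\bar\lambda t+\tfrac12t^2\|h_0\|_2^2+\tfrac12\varepsilon^2|E_n|.$$
For small $\vartheta$ and large $n$, the intermediate value theorem gives $t_n\in[\vartheta D/2,2\vartheta D]$ with $G(u_{n,t_n})=0$. Then $\|u_{n,t_n}-\bar u\|_\infty\le\varepsilon$, and
$$\limsup_n\big(J(u_{n,t_n})-J(\bar u)\big)\le-\bar\lambda\vartheta D/4+O(\vartheta^2)<0.\qquad\square$$

**Theorem 4** *Let $N\ge2$, $p>2$ and $m_0<m\le p$. There is a problem (P) on $B$ that satisfies $(R_p)$, has smooth $f$ and $g_0$, and has the constraint integrand $|\eta|^m-\text{const}$, with the following property. Some feasible control stays away from the bounds and satisfies (6), (7) and (15), but is not a local solution.*

*Proof.* Choose $1/(m-1)<\beta<\min\{1,N/p\}$, $v=r^{-\beta}$ and $g=|\eta|^m$. Lemma 3 gives $(R_p)$, and (12) holds because $\beta m<N$. By Proposition 3, it remains to show that $\bar\varphi$ is unbounded near $0$.

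Let $Y=r^{-\beta}\xi\cdot x$. On the ray through $\xi$, the function $\operatorname{div}Dg(\nabla Y)$ is a positive multiple of
$$-\beta(N-\beta)-(m-2)\beta(1-\beta)<0.$$
So there is $z\in C_c^\infty(\mathbb R^N\setminus\{0\})$ with $\int Dg(\nabla Y)\cdot\nabla z=1$. Put $z_\rho=z(\cdot/\rho)$. By (10) and (13), as $\rho\to0$,
$$\int_B\bar\varphi\,Lz_\rho=\int_BDg(\nabla\bar y)\cdot\nabla z_\rho=\rho^{N-1-\beta(m-1)}(1+o(1)).$$
On the other hand, $\|Lz_\rho\|_1\le C\rho^{N-2}$. Since $\beta(m-1)>1$, the function $\bar\varphi$ cannot be bounded near $0$. □

Since (15) holds in every direction, no enlargement of the critical cone restores sufficiency.

### 5.3 Continuous coefficients

We now return to the setting of [2] and alter only its growth condition.

**Theorem 5** *Let $N\ge2$, and let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing and not bounded by any polynomial. There is a problem (P) on $B$ with symmetric coefficients in $C(\bar B)$, smooth $f$ and $g_0$, and a smooth convex integrand satisfying*
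$$|Dg_1(\eta)|+|D^2g_1(\eta)|\le C\Lambda(|\eta|),$$
*with the following properties. The functionals $J$ and $G$ are of class $C^2$ on $L^\infty(B)$. Some feasible control stays away from the bounds and satisfies (6), (7) and (15), but is not a local solution.*

*Proof.* Let $k_0$ be large and $t_{k_0-1}=1$. For $k\ge k_0$ choose $t_k\ge\max\{2,t_{k-1}^{3k}\}$ with $\Lambda(t_k)\ge t_k^{2k}$. Put
$$\epsilon=\frac1{8N},\qquad\rho_k=t_k^{-k},\qquad r_k=\rho_k^{1-\epsilon},\qquad M_k=\rho_k^{-3/2}.$$
The intervals $[\rho_k,r_k]$ are disjoint. Take a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,1-\epsilon]$ and $1$ on $[1,\infty)$, and define
$$\log v(r)=\sum_{k\ge k_0}2\log\frac{t_k}{t_{k-1}}\ \zeta\Big(\frac{\log r}{\log\rho_k}\Big).$$
The function $v$ is locally constant outside these intervals. On the $k$-th interval, $|(r\partial_r)^i\log v|\le C/k$ for $i=1,2,3$. Hence $\kappa\to1$ as $r\to0$, and the matrix (9) is continuous on $\bar B$. For large $k_0$ we have $b\le1/16$ and $\kappa\ge1/2$, so $v$ is admissible with $\gamma=1$. Moreover,
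$$v^2\le r^{-1/8},\qquad v\ge t_k^2\ \text{ for }r\le\rho_k,\qquad v\le t_{k-1}^2\le t_k^{1/2}\ \text{ for }r\ge r_k.\tag{16}$$

Let $\Psi$ be smooth and convex, with $\Psi=0$ on $[0,1]$ and $\Psi'=1$ on $[2,\infty)$. Set
$$g(\eta)=\sqrt{1+|\eta|^2}+\sum_{k\ge k_0}M_kt_k\Psi(|\eta|/t_k).$$
This function is smooth and convex, and $Dg(\eta)\cdot\eta>0$ for $\eta\neq0$. Since $M_{k+1}\ge2M_k$,
$$|Dg(\eta)|+|D^2g(\eta)|\le C\Big(1+\sum_{t_k\le|\eta|}M_k\Big)\le C\Lambda(|\eta|).$$
For fixed $R$ and large $k$, (16) gives $\{Rv\ge t_k\}\subset B_{r_k}$. Also
$$M_k\int_{B_{r_k}}v^2\le C\rho_k^{(N-1/8)(1-\epsilon)-3/2}\le C\rho_k^{1/4}.$$
Therefore (12) holds, and Proposition 3 applies.

Suppose that $\bar\varphi$ is bounded on $B_{1/2}$. Let $z_k=\chi(x/r_k)(\bar y-\bar y(0))$, where $\chi\in C_c^\infty(B_2)$ is radial and equals $1$ on $B_1$. We have $|\nabla\bar y|\le Cv$, and hence $|\bar y-\bar y(0)|\le Crv$. Consequently $Lz_k\in L^\infty$ and
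$$\|Lz_k\|_1\le Ct_k^{1/2}r_k^{N-1}.$$
For large $k$, the function $Dg(\nabla\bar y)\cdot\nabla z_k$ has the following properties.

- It is nonnegative on $B_{r_k}$.
- It is at least $M_kt_k$ on $B_{\rho_k}$. There $|\nabla\bar y|\ge cv\ge2t_k$, by (10), (16) and $\xi\ne0$.
- Its modulus is at most $Ct_k$ on $B_{2r_k}\setminus B_{r_k}$. There $|\nabla z_k|\le Ct_k^{1/2}$ and $|\nabla\bar y|<t_k$, so that $|Dg(\nabla\bar y)|\le CM_{k-1}\le Ct_k^{1/2}$.

Taking $h=Lz_k$ in (13) and dividing by $t_k$, we get
$$\rho_k^{N-3/2}\le Cr_k^{N-1}\le C\rho_k^{N-9/8}.$$
This is false for large $k$. So $\bar\varphi$ is unbounded, and Proposition 3 concludes the proof. □

### 5.4 Linear state equations

When $f$ is linear, the adjoint state does not appear in $\mathcal L''$, so another mechanism is needed. We construct a state whose large gradients lie in a half-space and reach its boundary on a sequence of balls. The nonlinear part of the integrand is placed on the other side of that boundary, where the derivatives at $\bar u$ do not detect it.

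**Theorem 6** *Let $p>2$ and $2m_0<m\le p$ (which forces $N\ge3$). There is a problem (P) on $B$ that satisfies $(R_p)$ and $(H_m)$, with*
$$Ay_u+y_u=u,\qquad J(u)=\frac12\int_B(u-y_u)^2dx,$$
*in which some feasible control satisfies (6), (7) and (8) but is not a local solution.*

*Proof.* Choose $2/(m-2)<\beta<\min\{1,N/p\}$, and then $s>2$ with $\beta(m-s)>s$. Let $a_0$ be the matrix (9) for $v=r^{-\beta}$, and let $Y_0=x_1r^{-\beta}$.

*Step 1: the operator.* We have
$$r^\beta\nabla Y_0=\Big(1-\frac\beta2\Big)e_1-\frac\beta2(2\theta_1\theta-e_1),\qquad|2\theta_1\theta-e_1|=1.$$
Take a unit vector $e$ with $e\cdot e_1=\beta/(2-\beta)$. Then $\partial_eY_0\ge0$, with equality at $x_0=(e+e_1)/|e+e_1|$.

Let $\chi\in C_c^\infty(B_2)$ be radially nonincreasing and equal to $1$ on $B_1$. For small $\sigma\in(0,1/8)$, define on $B_{2\sigma}(x_0)$
$$\pi(x)=\chi\Big(\frac{x-x_0}\sigma\Big)(x-x_0)\cdot e,\qquad Y_1(x)=Y_0(x-\pi(x)e).$$
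We have $|\nabla\pi|\le C$ and $\partial_e\pi\le1$, with $\partial_e\pi=1$ on $B_\sigma(x_0)$. Since $\partial_eY_0=O(\sigma)$ on $B_{2\sigma}(x_0)$, the chain rule gives
$$\partial_eY_1\ge0,\qquad\partial_eY_1=0\ \text{ on }B_\sigma(x_0),\qquad|\nabla Y_1-\nabla Y_0|\le C\sigma.$$
With $n=\nabla Y_1$ and $q=a_0(\nabla Y_0-n)$, put
$$a_1=a_0+\frac{q\otimes n+n\otimes q}{|n|^2}-\frac{(q\cdot n)\,n\otimes n}{|n|^4}.$$
This matrix is smooth and symmetric, with $a_1\nabla Y_1=a_0\nabla Y_0$ and $|a_1-a_0|\le C\sigma$.

Let $\rho_k=8^{-k}$, $k\ge1$. On the disjoint balls $\rho_kB_{2\sigma}(x_0)\subset B_{1/4}$, set
$$a(x)=a_1(x/\rho_k),\qquad Y(x)=\rho_k^{1-\beta}Y_1(x/\rho_k).$$
Elsewhere set $a=a_0$ and $Y=Y_0$. For small $\sigma$ the matrix $a$ is elliptic, and it satisfies $(R_p)$ by Lemma 3 and a Neumann series. Since $a\nabla Y=a_0\nabla Y_0$,
$$\langle AY,z\rangle=(1-\beta)\int_\Gamma\theta_1z=(1-\beta)\int_B\partial_1z\qquad\forall z\in H^1(B).\tag{17}$$

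*Step 2: the problem.* Take a smooth $\phi$ that vanishes on $B_{1/2}$ and equals $\frac{1-\beta}6(r-1)^3\theta_1$ near $\Gamma$. On $\Gamma$ we have $\partial_r\phi=0$ and $\partial_r\mathcal A\phi=-(1-\beta)\theta_1$. Hence $A\phi=\mathcal A\phi$. By (17), the function $\psi=Y+A\phi$ satisfies $A\psi=d$, where $d=\mathcal A^2\phi$ is smooth and vanishes on $B_{1/2}$. Define
$$\bar y=\psi+\phi,\qquad\bar u=L\bar y\in L^\infty,\qquad u_a=\bar u-1_{B_{1/2}},\qquad u_b=\bar u+1_{B_{1/2}}.$$

Let $T=1+\sup_{r\ge1/4}|\nabla\bar y|$. Take a smooth $\zeta$ that equals $0$ on $[0,T]$ and $1$ on $[2T,\infty)$, and put
$$Q(\eta)=\zeta(|\eta|)\,|\eta|^{m-s}\max\{-\eta\cdot e,0\}^s,\qquad g_1(\eta)=(1-\beta)\eta_1-Q(\eta)-c,$$
with $c$ chosen so that $G(\bar u)=0$. Then $g_1$ is of class $C^2$ and satisfies $(H_m)$. Since $\partial_e\bar y\ge0$ on $B_{1/2}$, the functions $Q$, $DQ$ and $D^2Q$ vanish at $\nabla\bar y(x)$ for every $x\ne0$. Thus
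$$G'(\bar u)h=(1-\beta)\int_B\partial_1Sh,\qquad G''(\bar u)=0.$$

*Step 3: the optimality conditions.* Let $z=Sh$, so that $Az=h-z$. By symmetry, $\int dz=\int\psi Az$. Using $\bar u-\bar y=d+A\phi$ and (17), we find
$$J'(\bar u)h=\int_B(d+A\phi)Az=\int_Bd\,h-\int_BY\,Az=\int_Bd\,h-G'(\bar u)h.$$
So (7) holds with $\bar\lambda=1$.

The operator $A$ is self-adjoint with compact resolvent, and its kernel consists of the constants. Every $h\in C^\tau_{\bar u}$ vanishes outside $B_{1/2}$. Therefore, for some $c_1,\delta>0$,
$$\mathcal L''(\bar u)h^2=\|h-Sh\|_2^2\ge c_1\Big\|h-\frac1{|B|}\int_Bh\Big\|_2^2\ge\delta\|h\|_2^2.$$
This is (8).

To check (6), let $Z$ solve on $[1/2,1]$ the ordinary differential equation $(\mathcal A+1)(Z(r)\theta_1)=0$, with $Z'(1)=0$ and $(1-\beta)Z(1)\int_\Gamma\theta_1^2=1$. Extend $Z$ smoothly so that it vanishes for $r\le1/4$. Put $z_0=Z(r)\theta_1$ and $h_0=Lz_0$. Then $h_0$ vanishes outside $B_{1/2}$, and $G'(\bar u)h_0=1$.

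*Step 4: better feasible controls.* Fix $0\ne\hat z\in C_c^\infty(B_\sigma(x_0))$ and set, for $k\ge1$,
$$z_k(x)=k^{-1}\rho_k^2\hat z(x/\rho_k),\qquad h_k=Lz_k.$$
By scaling, $\|h_k\|_\infty\le C/k$ and $\|Az_k\|_2^2\le Ck^{-2}\rho_k^N$. On the support of $z_k$ we have $\partial_e\bar y=0$ and $|\nabla\bar y|\asymp\rho_k^{-\beta}$. Hence, for large $k$,
$$I_k:=\int_BQ(\nabla\bar y+\nabla z_k)\asymp k^{-s}\rho_k^{N+s-\beta(m-s)}.$$
Since $s<\beta(m-s)<N$, we have $I_k\to0$ and $\|Az_k\|_2^2=o(I_k)$.

Put $u_k=\bar u+h_k+I_kh_0$. Then $u_k\to\bar u$ in $L^\infty$, and $u_a\le u_k\le u_b$ for large $k$. The term $I_kz_0$ changes the state only where $r\ge1/4$, and there its gradient remains bounded by $T$. Since $\int\partial_1z_k=0$, it follows that $G(u_k)=I_k-I_k=0$.

Finally, $J'(\bar u)h_k=0$ and $J'(\bar u)h_0=-1$, so
$$J(u_k)-J(\bar u)=-I_k+\tfrac12\|Az_k+I_kAz_0\|_2^2=-I_k(1+o(1))<0.\qquad\square$$

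Theorems 3, 4 and 6 establish the table of the Introduction. For general $f$ the classification covers every $m\ge2$, because the example with exponent $p$ also satisfies $(H_m)$ for $m>p$. The same applies to affine $f$ when $2m_0<p$. For affine $f$ with $p\le2m_0$ we have not treated $m>p$, where $W^{1,p}$ regularity of the state no longer ensures that the constraints are finite.
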